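# From Polynomial Time to Polynomial Size: Exact Neural Layers for Polytopes with Input-Dependent Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prediction must lie in a polytope $\{x:Ax\le b\}$ whose right-hand side changes with the input, existing exact constraint layers call a solver, enumerate active sets, or need additional structure. We remove these requirements for every fixed rational matrix $A$ that defines bounded polytopes. In polynomial time we construct feedforward networks that return a central interior anchor and the orthogonal projection for every feasible real vector $b$. The networks consist of ReLUs and one layer of Lipschitz ratio units, and they are exact in real arithmetic.

This follows from a general theorem. If a continuous piecewise-linear function can be evaluated in polynomial time, and its pieces have rational coefficients of polynomial bit length, then such a network of polynomial size computes it exactly on all of $\mathbb R^d$. For integer coefficients, ReLUs alone suffice. We deduce a characterization of the functions that have ReLU networks of polynomial bit length, and we obtain exact polynomial-size ReLU networks for weighted matching. The ratio units cannot always be dropped: for an explicit matrix, every exactly feasible ReLU layer with rational weights has exponential bit length. The polynomials are large, and the results are theoretical.

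## 1 Introduction

Decision systems rarely face the same constraints twice. Demands, budgets and capacities change from one instance to the next, and a learned policy must respect their current values. We ask whether an ordinary feedforward computation of moderate size can guarantee this exactly.

**Setup.** Fix $A\in\mathbb Z^{m\times n}$ with rows $a_i^\top$, and assume that $Ax\le0$ implies $x=0$. Rational matrices are covered by scaling, and equalities by pairs of inequalities. Define
$$\mathcal C(b)=\{x\in\mathbb R^n:Ax\le b\},\qquad \mathcal B=\{b\in\mathbb R^m:\mathcal C(b)\ne\emptyset\}.$$
Each input $z$ determines a vector $b(z)\in\mathcal B$, and the policy must satisfy $\pi(z)\in\mathcal C(b(z))$.

**Feasibility by construction.** The Soft-Radial Projection (SRP) of Schneider and Kuhn [1] maps raw predictions homeomorphically onto the interior of a convex set. For a polytope it is a closed formula, provided that an interior anchor is known. When $b$ varies, so must the anchor, and finding one is a linear program. The authors interpolate precomputed anchors in an example with one scalar parameter, and they leave efficient input-dependent layers open. No fixed numerical precision handles all cases, because $\mathcal C(b)$ can be arbitrarily thin.

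**Removing the branches.** Suitable anchors are continuous piecewise-linear functions of $b$, possibly with exponentially many pieces. A solver finds the right piece by branching. A network with continuous units can imitate a branch only away from its threshold. We show that exact computation is possible nevertheless, with polynomial overhead and for every polynomial-time solver.

**Related work.** HardNet-Aff [2] is exact but needs linearly independent constraint rows. CAffNet [3] removes that restriction by enumerating subsets of rows. Fearnley et al. [4] show that polynomial-size piecewise-linear circuits *approximate* efficiently computable Lipschitz functions on bounded domains. *Exact* polynomial-size networks have been built problem by problem, notably for spanning trees and maximum flow [5, 6]. Hertrich and Sering [6] ask about assignment, weighted matching and minimum-cost flow. Hertrich and Loho [7] ask the related question for virtual extended formulations of the matching polytope. To our knowledge, these questions have remained open. Appendix A gives further comparisons and credits the tools we use.

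**Contributions.**

- We compile every polynomial-time continuous piecewise-linear function with rational pieces of polynomial bit length into an exact network of ReLUs and one layer of ratio units (Theorem 2.3). We also characterize when ReLU networks of polynomial bit length exist (Theorem 2.6).
- For fixed $A$, we obtain exact polynomial-size anchor, repair and projection layers that are valid on all of $\mathcal B$ (Theorem 3.1). Without ratio units, exponential bit length can be necessary (Theorem 3.3).
- We give exact polynomial-size ReLU networks for weighted matching and for minimum-cost flow with fixed integer costs. The matching polytope therefore has polynomial virtual extension complexity (Section 5).

**Notation.** We write $|x|$ for the maximum norm, $\|x\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. The bit length of a rational object is $\langle\cdot\rangle$. The size of a Boolean circuit includes its inputs and outputs.

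## 2 Exact Compilation

We first fix the model of computation.

**Definition 2.1 (Networks).** A *ReLU network* is an acyclic collection of units, each applying $t\mapsto t_+$ to a rational affine combination of the inputs and earlier units. Its outputs are affine combinations of the same kind. A *ratio network* may also use the unit
$$\operatorname{rat}(\alpha,\beta,\gamma)=\frac{\alpha\beta}{\max\{|\alpha|,|\beta|,|\gamma|\}},\qquad \operatorname{rat}(0,0,0)=0,$$
at most once on each directed path. The *length* of a network is the number of bits in its description, including all weights and biases.

Both kinds of unit are globally Lipschitz. The length bounds the number of units. Skip connections can be removed at polynomial cost using $t=t_+-(-t)_+$.

**Definition 2.2 (Height).** An affine function has *height* at most $H$ if it equals $(a^\top x+a_0)/q$ for integers with $|a|,|a_0|\le H$ and $1\le q\le H$. A function $f:\mathbb R^d\to\mathbb R$ is *piecewise linear of height at most $H$* if it is continuous and agrees at every point with a member of a set of such functions, called its pieces.

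The pieces need not be listed, and there may be exponentially many.

**Theorem 2.3 (Exact compilation).** *There is a polynomial $L$ with the following property. Let $f:\mathbb R^d\to\mathbb R$ be piecewise linear of height at most $2^B$. Suppose that a Boolean circuit of size $S$ evaluates $f$ exactly at all rational points of bit length at most $L(d,B)$. From this circuit one can construct, in deterministic time $\operatorname{poly}(d,B,S)$, a ratio network that equals $f$ on all of $\mathbb R^d$.*

*If the pieces have integer coefficients, the result is a ReLU network with integer weights. If the pieces are linear, it has no biases.*

The proof has two components. The first gives a network access to finitely many digits of the direction of its input. For a power of two $M$, a *view* of $x\ne0$ is a vector $y\in\mathbb Z^d$ with $|y|\le M$ and $\big|y-Mx/|x|\big|\le1$.

**Lemma 2.4 (Computing with views).** *Let a Boolean circuit of size $S$ map each $y\in\mathbb Z^d$ with $|y|\le M$ to an integer matrix $G(y)$. In time $\operatorname{poly}(d,\log M,S)$ one can construct a bias-free ReLU network with integer weights that maps $(x,v)$ to $2d+1$ vectors. If $x\ne0$ and $|v|\le3|x|$, then at least $d+1$ of these vectors have the form $G(y)v$ for a view $y$ of $x$.*

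A median then recovers any quantity on which all views agree. The active piece of $f$ is not such a quantity, because $x$ may be closer to a crease of $f$ than any view can resolve. The second component overcomes this difficulty and is the main new step.

**Proposition 2.5 (A path along the creases).** *Given $d$ and $H$, one can construct in time $\operatorname{poly}(d,\log H)$ a power of two $M$ and a bias-free ReLU network with integer weights that maps each $x\in\mathbb R^d$ to points*
$$x^d=x,\quad x^{d-1},\quad\dots,\quad x^0=0,\qquad |x^j|\le2|x^{j+1}|,$$
*with the following property. Let $F$ be piecewise linear of height at most $H$, with linear pieces, and let $x^{j+1}\neq0$. If a linear form $\ell$ of height at most $H$ agrees with $F$ at a point $y'$ satisfying $\big|y'-Mx^{j+1}/|x^{j+1}|\big|\le2$, then*
$$F(x^{j+1})-F(x^j)=\ell(x^{j+1}-x^j).\tag{1}$$

*Proof intuition.* The normals of creases that pass very close to $x$ are short integer vectors almost orthogonal to $x$. Lattice reduction recovers their span from a view. We move toward the origin, parallel to all of these creases. All nearby pieces have the same increment along this move, so it does not matter which one a view selects. The distances to the creases stay fixed while the norm decreases, so that a view eventually resolves one of them. After $d$ stages we reach the origin. Summing (1) gives $F(x)$ exactly.

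For ReLU networks, the hypotheses of Theorem 2.3 are also necessary, up to a common denominator.

**Theorem 2.6 (Characterization).** *Continuous functions $f_d:\mathbb R^d\to\mathbb R$, $d\ge1$, have ReLU networks of length $\operatorname{poly}(d)$ if and only if both of the following hold.*

1. *For some positive integer $q_d\le2^{\operatorname{poly}(d)}$, the function $q_df_d$ is piecewise linear with integer coefficients of magnitude at most $2^{\operatorname{poly}(d)}$.*
2. *For every $k$, Boolean circuits of size $\operatorname{poly}(d,k)$ evaluate $f_d$ at rational points of bit length at most $k$.*

## 3 Constraint Layers

We now return to $\mathcal C(b)$. Let $\kappa(A)$ be the least positive integer such that $\kappa(A)A_I^{-1}$ is integral for every nonsingular submatrix $A_I$ formed by $n$ rows. Totally unimodular matrices have $\kappa(A)=1$.

**Theorem 3.1 (Exact layers).** *Fix $c\in\mathbb Z^n$ and a symmetric positive definite $W\in\mathbb Z^{n\times n}$. In time $\operatorname{poly}(\langle A\rangle,\langle c\rangle,\langle W\rangle)$ one can construct ratio networks that compute the following for all $u\in\mathbb R^n$ and $b\in\mathcal B$.*

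1. *An anchor $u_0(b)$ in the relative interior of $\mathcal C(b)$, with*
$$b_i-a_i^\top u_0(b)\ \ge\ \frac1m\max_{x\in\mathcal C(b)}\,(b_i-a_i^\top x)\qquad\text{for all }i.\tag{2}$$
2. *A repaired point $R(u,b)\in\mathcal C(b)$ that equals $u$ whenever $u\in\mathcal C(b)$.*
3. *A minimizer of $c^\top x$ over $\mathcal C(b)$.*
4. *The minimizer of $\frac12x^\top Wx-u^\top x$ over $\mathcal C(b)$. For $W=I$ this is the orthogonal projection $P(u,b)$.*

*Given a positive integer multiple $\kappa$ of $\kappa(A)$, the first three maps can be constructed as ReLU networks in time $\operatorname{poly}(\langle A\rangle,\langle c\rangle,\log\kappa)$.*

The theorem needs no bound on $b$ and no interior margin. It also covers vectors $b$ at which the polytope loses dimension.

**Input-dependent SRP.** For a set $E$ of rows, let $\mathcal B_E$ consist of those $b\in\mathcal B$ for which the rows tight on all of $\mathcal C(b)$ are exactly $E$. Typically $E$ holds the equality constraints. Put $V_E=\{v:a_i^\top v=0\text{ for }i\in E\}$. As in [1], let $r:[0,\infty)\to(0,1)$ be $C^1$, with $r'>0$ on $(0,\infty)$ and limit $1$ at infinity. For $v\in V_E$ and $b\in\mathcal B_E$, define
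$$p(v;b)=u_0(b)+\frac{r(\|v\|^2)}{\max\{1,\gamma(v;b)\}}\,v,\qquad \gamma(v;b)=\max_{i\notin E}\frac{a_i^\top v}{b_i-a_i^\top u_0(b)}.\tag{3}$$

**Corollary 3.2 (Solver-free SRP).** *The map (3) is jointly continuous and uses $\operatorname{poly}(\langle A\rangle)$ arithmetic operations and maxima, together with one evaluation of $r$. For each $b\in\mathcal B_E$, it is a homeomorphism from $V_E$ onto the relative interior of $\mathcal C(b)$. The distance from $u_0(b)$ to the relative boundary is at least $2/m$ times that of the best possible anchor.*

**Necessity of division.** For two-sided constraints, the dependence on $\log\kappa(A)$ in Theorem 3.1 is correct up to a polynomial.

**Theorem 3.3 (Lower bound).** *Suppose that the rows of $A$ come in opposite pairs. Every ReLU network that returns a point of $\mathcal C(b)$ for all $b\in\mathcal B$ has length at least $\log_2\kappa(A)$. For each $n\ge2$ there is such a matrix, with $4n-2$ rows and entries of $O(n)$ bits, for which $\log_2\kappa(A)\ge2^{n-1}-2$.*

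Thus one layer of ratio units can shorten an exactly feasible network from exponential to polynomial length.

## 4 Constrained Universal Approximation

The layers above preserve the expressivity of the base model, even though the feasible set moves. Let $\mathcal Z$ be a compact subset of a Euclidean space.

**Theorem 4.1 (Universal approximation).** *Let $b:\mathcal Z\to\mathcal B$ and $h:\mathcal Z\to\mathbb R^n$ be continuous, with $h(z)\in\mathcal C(b(z))$. If $\mathcal G$ is dense in $C(\mathcal Z,\mathbb R^n)$, then $h$ is a uniform limit of feasible policies $R(g(z),b(z))$ with $g\in\mathcal G$. The same holds for $P(g(z),b(z))$. It also holds for $p(g(z);b(z))$, provided that $b(\mathcal Z)\subseteq\mathcal B_E$ and $\mathcal G$ is dense in $C(\mathcal Z,V_E)$.*

## 5 Applications

**Flows and portfolios.** Flow polytopes and capped simplices have totally unimodular constraint matrices. Their anchors and repair layers are therefore ReLU networks of polynomial length, valid for all feasible supplies, budgets and finite capacities. For fixed integer costs, the same holds for a minimum-cost flow.

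**Dispatch and control.** For DC optimal power flow with fixed rational grid data and bounded generation, Theorem 3.1 supplies an anchor for every feasible vector of demands and limits.

In linear model predictive control, the control law solves a quadratic program whose parameters $(u,b)$ are affine in the state [8]. Suppose that the data are rational, the cost is strictly convex and the controls are bounded. Then the exact law is, on the feasible states, a ratio network of length polynomial in the bit length of that program, regardless of how many regions the law has.

**Combinatorial optimization.** The extension complexity of a polytope is the least number of inequalities in a linear system that projects onto it.

**Corollary 5.1 (Matching).** *Let $X_d\subseteq\{0,1\}^d$ be nonempty sets for which $\max_{x\in X_d}w^\top x$ can be computed in polynomial time for rational $w$. Then this maximum is computed for all real $w$ by a ReLU network of polynomial length, and by a polynomial-size circuit with gates $\max,+,-$. Moreover,*
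$$\operatorname{conv}(X_d)+K_d=K_d'$$
*for polytopes $K_d,K_d'$ of polynomial extension complexity. This applies to the assignment problem and to weighted matching in general graphs.*

In the terminology of [7], the matching polytope has polynomial virtual extension complexity. Its ordinary extension complexity is exponential in the number of vertices of the graph [9].

## 6 Conclusion

Branching gives at most a polynomial advantage in computing continuous piecewise-linear functions with short rational coefficients. The only further resource that a ReLU network may need is one layer of division. As a result, exact feasibility for a fixed rational matrix and an arbitrary feasible right-hand side has a feedforward implementation of polynomial size.

**Limitations.** Our networks contain circuits for lattice reduction and convex optimization. They are deep, their polynomial size has high degree, and we report no experiments. Exactness refers to real arithmetic. Unlike [2, 3], we do not let $A$ depend on the input. Theorem 3.3 bounds bit length and does not exclude networks with few units and arbitrary real weights.

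## References

[1] P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.

[2] Y. Min and N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2024.

[3] Y. Zhao, J. Lee, J. Jeon, and S. Z. Yong. CAffNet: Hard constraint-affine neural networks. arXiv:2605.24437, 2026.

[4] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2023.

[5] S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Found. Comput. Math.*, 2016.

[6] C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*, 2023.

[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[8] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 2002.

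[9] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 2017.

[10] B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

[11] P. Donti, D. Rolnick, and J. Z. Kolter. DC3: A learning method for optimization with hard constraints. *ICLR*, 2021.

[12] A. Goertzen, K. Alim, Y. Min, and N. Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. arXiv:2604.19669, 2026.

[13] J. Tordesillas, J. P. How, and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.

[14] K.-L. Chen, H. Garudadri, and B. D. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.

[15] B. Karg and S. Lucia. Efficient representation and approximation of model predictive control laws via deep learning. *IEEE Trans. Cybern.*, 2020.

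[16] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

[17] F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM*, 1984.

[18] H. Fournier and P. Koiran. Lower bounds are not easier over the reals: Inside PH. *ICALP*, 2000.

[19] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

[20] G. Appa and B. Kotnyek. Rational and integral $k$-regular matrices. *Discrete Math.*, 2004.

[21] Y. Alekseev. A lower bound for polynomial calculus with extension rule. *CCC*, 2021.

[22] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

[23] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[24] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

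[25] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.

## A Related Work

**Constraint layers.** The table compares methods for a varying right-hand side.

| Method | Requirement | Feasibility | Computation |
|---|---|---|---|
| OptNet [10] | Solver | To solver tolerance | Quadratic program |
| DC3, HardNet++ [11, 12] | Convergence conditions | Asymptotic | Iterative correction |
| HardNet-Aff [2] | Independent rows | Exact | Pseudoinverse |
| CAffNet [3] | Nonempty polyhedron | Exact | Enumeration of row subsets |
| RAYEN, SRP [13, 1] | Anchor supplied | Exact | Ray scaling |
| Theorem 3.1 | Fixed rational $A$, bounded polytopes | Exact | Polynomial-size network |

**Exact representation.** General constructions for piecewise-linear functions [14] and control laws [15] have sizes governed by the number of pieces or regions. Our bound depends on the cost of evaluation and on the height.

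**Origins of the tools.** Frank and Tardos [16] use lattice reduction to replace a vector by a short integer vector that lies on the same side of every hyperplane with small integer coefficients. Point location by successive refinement of scale appears in [17, 18]. These methods inspired Proposition 2.5, but they use discontinuous tests. Digit extraction on shifted copies, followed by a median, is an established approximation technique [4, 19], and Lemma 2.4 is a homogeneous version of it. The invariant $\kappa(A)$ is related to $k$-regularity [20]. A divisibility argument similar to that of Theorem 3.3 is used in proof complexity [21].

## B Proofs

### B.1 Proofs of Section 2

We use three elementary facts.

First, maxima, minima, clipping, the norm $|\cdot|$ and sorting have bias-free ReLU networks of polynomial size with integer weights. If at least $d+1$ of $2d+1$ numbers lie in an interval, then so does their median. Medians of vectors are taken coordinatewise.

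Second, a polynomial-time algorithm can be converted, in polynomial time, into a Boolean circuit for any given input length.

Third, a piecewise-linear function restricted to a segment agrees with a single piece on each of finitely many subintervals. This holds because distinct affine functions of one variable cross at most once. In particular, height at most $H$ implies
$$|F(x)-F(x')|\le dH\,|x-x'|.\tag{4}$$

**Proof of Lemma 2.4.**

*Digits.* Put $s=|x|$ and $K=2d+1$. We build one copy of the following network for each $k\in\{0,\dots,K-1\}$. For coordinate $i$, start from $\xi=KM(x_i+s)+ks$. For $\nu=\log_2(2M),\dots,0$, compute
$$\beta_\nu=\min\{s,(\xi-2^\nu Ks+s)_+\},\qquad \xi\leftarrow\xi-2^\nu K\beta_\nu .$$
Then $\beta_\nu=s$ if $\xi\ge2^\nu Ks$, and $\beta_\nu=0$ if $\xi\le(2^\nu K-1)s$. In both cases the update preserves $\xi/s$ modulo $K$. So unless this residue lies in $(K-1,K)$, the numbers $\beta_\nu/s$ are the binary digits of $y_i+M$, where
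$$y_i=\lfloor Mx_i/s+k/K\rfloor .$$
For each $i$, at most one $k$ has an exceptional residue. Hence at least $d+1$ copies hold all digits of a view $y$, encoded as $0$ or $s$.

*Logic and multiplication.* In these copies, $s-\beta$ implements negation and $\min\{\beta,\beta'\}$ implements conjunction. We can therefore compute the digits of the positive and negative parts of each entry of $G(y)$. For $\beta\in\{0,s\}$ and $|v_i|\le3s$,
$$\max\{-3\beta,\min\{v_i,3\beta\}\}=(\beta/s)\,v_i .$$
Summing these terms with weights $\pm2^\nu$ gives $G(y)v$. ∎

**Proof of Proposition 2.5.**

*Step 1: Lattice tools.* The LLL algorithm computes, in polynomial time, a basis of a rational lattice of rank at most $d$ with the following property [22, Propositions 1.12 and 1.26]. If the lattice contains $j$ independent vectors of Euclidean norm at most $N$, then the first $j$ basis vectors have norm at most $2^dN$.

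We attach canonical data to each rational subspace $U\subseteq\mathbb R^d$ of dimension $j$. Given any basis, compute its reduced row echelon form and clear denominators. The resulting matrix $C_U$ depends only on $U$. A fixed polynomial-time Hermite normal form algorithm [23, Section 5.3] gives a unimodular matrix $T$ such that the last $d-j$ columns of $C_UT$ vanish. Define
$$Q_U=T\begin{pmatrix}I_j&0\\0&0\end{pmatrix}T^{-1}.$$
This integer matrix satisfies $Q_U^2=Q_U$ and $\ker Q_U=U^\perp$. In particular, $Q_{\{0\}}=0$ and $Q_{\mathbb R^d}=I$. The first $j$ rows of $T^{-1}$ form a basis of the lattice $U\cap\mathbb Z^d$.

Set $N_j=2^{(2d+1)j}\cdot2dH^2$ for $0\le j\le d$. Call $U$ *short* if LLL, applied to this canonical lattice basis, returns only vectors of norm at most $2^dN_j$, where $j=\dim U$. Shortness depends only on $U$ and is decidable in polynomial time. It holds whenever $U$ is spanned by integer vectors of norm at most $N_j$, including when $U=\{0\}$.

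*Step 2: Parameters.* Choose a power of two $\Gamma\ge8dN_d$ with the following property. Whenever independent integer vectors $c_1,\dots,c_j$ of norm at most $N_d$ span $U$,
$$|(I-Q_U)x|\le\Gamma|x|,\qquad |Q_Ux|\le\Gamma\max_i|c_i^\top x|\qquad\text{for all }x,\tag{5}$$
where an empty maximum is zero. We can take $\log\Gamma=\operatorname{poly}(d,\log H)$. Indeed, $Q_U$ has polynomial bit length. If $C$ has rows $c_i^\top$, then $Q_U=Q_UC^\top(CC^\top)^{-1}C$, and Cramer's rule bounds the inverse. Define
$$\varepsilon_j=\Gamma^{-5(d-j+1)},\qquad M=\Gamma^{5d+3}.$$

A *$j$-relation* of $x$ is a vector $c\in\mathbb Z^d$ with $\|c\|\le N_j$ and $|c^\top x|\le\varepsilon_j|x|$. It satisfies $\|c\|_1\le\Gamma$, and for $j<d$ it is also a $(j+1)$-relation. Call $x$ *$j$-generic* if $x=0$ or its $j$-relations span a space of dimension less than $j$.

By (5) with $U=\mathbb R^d$, every vector is $d$-generic. Only zero is $0$-generic. It therefore suffices to construct, for each $0\le j<d$, a stage that maps a $(j+1)$-generic vector $x$ to a $j$-generic vector $x'$ satisfying $|x'|\le2|x|$ and (1).

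The stage has no biases, so it maps zero to zero. Assume from now on that $x\neq0$, and put
$$s=|x|,\qquad\varepsilon=\varepsilon_{j+1},\qquad\Lambda=\Gamma^3/\varepsilon\le M,\qquad\eta=3\Gamma/\Lambda=3\varepsilon/\Gamma^2 .$$
Note that $\Lambda$ is an integer and $\Gamma\Lambda\varepsilon_j=1/\Gamma$.

Let $U$ be the span of the $(j+1)$-relations of $x$, so that $\dim U\le j$. Call $x$ *flat* if $\dim U=j$ and $U$ is short. In that case write $Q=Q_U$ and $\delta=|Qx|$.

*Step 3: Detecting $Q$ from a view.* Given a view $y$, run LLL on the lattice
$$\Big\{\Big(c,\ \frac{\Lambda}{\Gamma M}\,c^\top y\Big):c\in\mathbb Z^d\Big\}.$$
Test whether the first $j$ basis vectors have norm at most $N_{j+1}$ and their $c$-parts span a short subspace $U'$. If so, *report* $Q_{U'}$. We claim two properties.

(a) If a matrix is reported, then $x$ is flat and the matrix is $Q$.

(b) If $x$ is flat and $\Lambda\delta<2s$, then every view leads to a report.

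For (a), each of the $j$ independent vectors $c$ has $\|c\|\le N_{j+1}$ and
$$\frac{|c^\top x|}s\le\frac{|c^\top y|+\|c\|_1}M\le\frac{\Gamma N_{j+1}+\Gamma}\Lambda\le\varepsilon .$$
These vectors lie in $U$. Since $\dim U\le j$, we get $U'=U$.

For (b), shortness gives $j$ independent vectors $c\in U\cap\mathbb Z^d$ of norm at most $2^dN_j$. Since $x-Qx\in U^\perp$, they satisfy $c^\top x=c^\top Qx$. Hence
$$\frac{\Lambda}{\Gamma M}|c^\top y|\le\frac\Lambda\Gamma\|c\|_1\Big(\frac\delta s+\frac1M\Big)\le\frac{3d}\Gamma\|c\|\le\|c\|.$$
The corresponding lattice vectors have norm at most $2^{d+1}N_j$. The first $j$ LLL vectors thus have norm at most $2^{2d+1}N_j=N_{j+1}$. By the calculation for (a), their $c$-parts span $U$, which is short. This proves (b).

*Step 4: The network.* We apply Lemma 2.4 three times. For a given view, let $(\chi,\widetilde Q)$ be $(1,Q)$ if there is a report, and $(0,0)$ otherwise.

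First, each copy computes $\chi s$ and $\widetilde Qx$, and from them the two numbers
$$(\chi s-\Lambda|\widetilde Qx|)_+\qquad\text{and}\qquad\min\{|\widetilde Qx|,(2\chi s-\Lambda|\widetilde Qx|)_+\}.$$
By (a) and (b), neither number depends on the view. Their medians are therefore
$$\sigma=(s-\Lambda\delta)_+,\qquad\rho=\min\{\delta,(2s-\Lambda\delta)_+\}$$
if $x$ is flat, and $\sigma=\rho=0$ otherwise. Both lie in $[0,s]$.

Second, each copy computes $\rho\lfloor\Lambda y/M\rfloor$, with the floor taken coordinatewise. The median $w$ satisfies
$$|w-\rho\Lambda x/s|\le2\rho.\tag{6}$$
Let $v$ be obtained by clipping each coordinate of $x-w$ to $[-\sigma,\sigma]$.

Third, each copy computes $(\chi I-\widetilde Q)v$. Let $e$ be the median, and output $x'=x-e$. If $\sigma=0$, then $v=0$ and $e=0$. If $\sigma>0$, then every view leads to a report, so $e=(I-Q)v\in U^\perp$.

All weights are integers, and the stage can be constructed in time $\operatorname{poly}(d,\log H)$.

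*Step 5: The output is $j$-generic.* Suppose first that $\sigma=0$, so that $x'=x$. If $x$ had $j$ independent $j$-relations, they would span $U$, and $U$ would be short. Then $x$ would be flat, and (5) would give $\Lambda\delta\le\Gamma\Lambda\varepsilon_js<s$. This contradicts $\sigma=0$.

Suppose now that $\sigma>0$, and set $t=\Lambda\delta/s\in[0,1)$. Then $\rho=\delta$ and $\sigma=(1-t)s$. The vector $(1-t)x$ lies in the clipping box, so (6) gives $v=(1-t)x+\omega$ with $|\omega|\le2\delta$. Consequently
$$x'=tx+(1-t)Qx-(I-Q)\omega,$$
and by (5),
$$|x'-tx|\le3\Gamma\delta=\eta ts,\qquad Qx'=Qx.\tag{7}$$
In particular, $|x'|\le2ts=2\Lambda\delta\le2s$.

If $\delta=0$, which is always the case for $j=0$, then $x'=0$. Otherwise, every $j$-relation $c$ of $x'$ satisfies
$$|c^\top x|\le|c^\top x'|/t+\Gamma\eta s\le(2\varepsilon_j+3\varepsilon/\Gamma)s\le\varepsilon s,$$
and so belongs to $U$. If $j$ such relations were independent, they would span $U$. By (5) and (7) we would obtain
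$$\delta=|Qx'|\le\Gamma\varepsilon_j|x'|\le2\Gamma\Lambda\varepsilon_j\delta<\delta,$$
a contradiction. Thus $x'$ is $j$-generic.

*Step 6: The increment.* If $\sigma=0$, identity (1) is trivial, so let $\sigma>0$. Call a linear form of height at most $H$ *nearby* if it agrees with $F$ at some $\xi$ with $|\xi-x|\le\eta s$. By (4), its value at $x$ is within $2dH\eta s$ of $F(x)$.

Let $\ell=a^\top/q$ and $\ell'=a'^\top/q'$ be nearby. The integer vector $c=q'a-qa'$ satisfies $\|c\|\le N_0$ and
$$|c^\top x|\le4dH^3\eta s=\frac{12dH^3}{\Gamma^2}\,\varepsilon s\le\varepsilon s .$$
Hence $c\in U$. Since $e\in U^\perp$, *all nearby forms take the same value at $e$.*

The function $F$ is positively homogeneous, because $F(\lambda\xi)/\lambda$ is continuous in $\lambda>0$ and takes finitely many values. The form $\ell$ in the proposition is therefore nearby: it agrees with $F$ at $sy'/M$, and $2/M\le\eta$.

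For $0\le\lambda<1$, put $\mu=1-\lambda+\lambda t>0$. By (7),
$$\big|(x-\lambda e)/\mu-x\big|=\lambda|x'-tx|/\mu\le\eta s .$$
So every piece that agrees with $F$ at $x-\lambda e$ is nearby. The continuous piecewise-linear function $\lambda\mapsto F(x-\lambda e)$ thus has constant slope $-\ell(e)$ on $[0,1]$. This proves (1). ∎

**Proof of Theorem 2.3.** Put $H=2^B$.

*Homogenization.* If the pieces are linear, let $F=f$. Otherwise let $F(x,t)=|t|f(x/|t|)$ for $t\ne0$. The argument for (4) shows that $F$ is Lipschitz on $\{t>0\}$. Being even in $t$, it extends continuously to $t=0$. Its pieces are the linear forms $(a^\top x\pm a_0t)/q$, and $f(x)=F(x,1)$. In both cases we write $d$ for the dimension of the domain of $F$.

*Finding a piece.* Take $M$ from Proposition 2.5. Let $N=2H^2$ and $\zeta=1/(4N)$. Given $y\in\mathbb Z^d$ with $|y|\le M$, set
$$y'=y+(\zeta,\zeta^2,\dots,\zeta^d).$$
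For a nonzero integer vector $c$ with $|c|\le N$, the first nonzero term of $c^\top y+c_1\zeta+\dots+c_d\zeta^d$ is at least twice the sum of the later terms in absolute value. Hence $|c^\top y'|\ge\zeta^d/2$, and $c^\top$ has no zero on the segments from $y'$ to $y'+\zeta^{d+1}\mathbf e_i$, where $\mathbf e_i$ are the unit vectors.

The difference of two distinct pieces is proportional to such a vector $c$. So a single piece $\ell_y=a^\top/q$ equals $F$ on the connected union of these segments. Finite differences recover it from $d+1$ values of $F$. Writing it in lowest terms gives $|a|\le H$ and $1\le q\le H$.

Taking $c=\mathbf e_d$ shows that the last coordinate is nonzero at all evaluation points. The required values therefore come from evaluating $f$ at rational points of bit length $\operatorname{poly}(d,B)$, which defines $L$. Thus $y\mapsto(a,q)$ has a Boolean circuit of size $\operatorname{poly}(d,B,S)$.

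*Summing the increments.* Compute the path of Proposition 2.5. For each $j$, put $s=|x^{j+1}|$ and $e=x^{j+1}-x^j$, so that $|e|\le3s$. Apply Lemma 2.4 at $x^{j+1}$ to obtain $a^\top e$ and $qs$, and let each copy output
$$3dH\cdot\operatorname{rat}\Big(\frac{a^\top e}{3dH},\ s,\ qs\Big).$$
If $s>0$, at least $d+1$ copies hold a view $y$ and output $\ell_y(e)$. Since $|y'-y|\le1$, identity (1) applies, and the median equals $F(x^{j+1})-F(x^j)$. If $s=0$, the median and this difference both vanish. The sum of the medians is $F(x)$.

The path is computed without ratio units, so no directed path contains two of them. If the pieces have integer coefficients, then $q=1$, and each copy outputs $a^\top e$ directly. Biases arise only from substituting $t=1$. ∎

**Proof of Theorem 2.6.** For sufficiency, apply Theorem 2.3 to $q_df_d$ and give the output the weight $1/q_d$.

For necessity, consider a ReLU network of length $T$. Let $D\le2^T$ be the product of the denominators of all its weights and biases. Once the active units are fixed, every unit and output is an affine function of the input. Each coefficient is a sum, over directed paths, of products in which every weight or bias occurs at most once. It therefore lies in $D^{-1}\mathbb Z$. Its magnitude is at most $\prod_w(1+|w|)\le2^T$, where $w$ ranges over the weights and biases.

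This proves the first condition with $q_d=D$. It also shows that all intermediate values at a rational input have polynomial bit length. The network can thus be evaluated in polynomial time, which gives the second condition. ∎

### B.2 Proofs of Section 3

**Proof of Theorem 3.1.**

*A family of linear programs.* For arbitrary $(u,b)\in\mathbb R^n\times\mathbb R^m$, consider the nonempty polyhedron
$$\{(x,\xi,\tau):\ \xi\ge0,\ \ \xi\ge Ax-b,\ \ \tau\ge\pm A(x-u)\}.$$
Let $\varphi$ be either $c^\top x$ or $\mathbf 1^\top\tau$. Minimize lexicographically
$$\mathbf 1^\top\xi,\quad\varphi,\quad x_1,\ \dots,\ x_n,\quad\mathbf 1^\top\tau .$$
The first stage confines $x$ to a bounded set, so every stage has a finite minimum. The final minimizer is unique and hence a vertex, with $\xi=(Ax-b)_+$ and $\tau_i=|a_i^\top(x-u)|$. Denote its first component by $x_\varphi(u,b)$. For rational data it can be computed in polynomial time by linear programming [23].

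The finite optimal value of a linear program is continuous on its set of feasible right-hand sides. Each stage adds an inequality whose right-hand side is the previous optimal value. By induction, all optimal values are continuous in $(u,b)$. They include the coordinates of $x_\varphi$.

At the minimizer, the rows with $a_i^\top x\in\{b_i,a_i^\top u\}$ have rank $n$. Otherwise $x$ could move both ways along a direction orthogonal to these rows, with $\xi$ and $\tau$ varying affinely, which is impossible at a vertex. Thus
$$x_\varphi=A_I^{-1}\beta,\qquad\beta_i\in\{b_i,a_i^\top u\},$$
for some nonsingular $A_I$. By Cramer's rule, each coordinate of $x_\varphi$ is piecewise linear of height $2^{\operatorname{poly}(\langle A\rangle)}$. The pieces of $\kappa x_\varphi$ have integer coefficients. Theorem 2.3 now gives both a ratio network and a ReLU network for $x_\varphi$ within the stated bounds.

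*Parts 1–3.* If $b\in\mathcal B$, then $x_\varphi\in\mathcal C(b)$. The choice $\varphi=c^\top x$ gives part 3. The choice $\varphi=\mathbf 1^\top\tau$ minimizes $\|A(x-u)\|_1$ over $\mathcal C(b)$, which gives part 2 because $A$ has rank $n$.

For part 1, let $u_0(b)$ be the average of the $m$ minimizers obtained with $c=a_1,\dots,a_m$ and $u=0$. The $i$th minimizer has the largest possible $i$th slack, and the others have nonnegative slack. This proves (2). Every inequality that is strict somewhere on $\mathcal C(b)$ is therefore strict at $u_0(b)$, so this point lies in the relative interior.

*Part 4.* Let $\hat b=\max\{b,AR(0,b)\}$ coordinatewise. This continuous piecewise-linear map takes values in $\mathcal B$ and fixes each $b\in\mathcal B$. By the optimality conditions and Carathéodory's theorem, the minimizer over $\mathcal C(\hat b)$ is
$$x=W^{-1}(u-A_I^\top\lambda),\qquad\lambda=(A_IW^{-1}A_I^\top)^{-1}(A_IW^{-1}u-\hat b_I),$$
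for some possibly empty set $I$ of independent rows. Each formula is valid on the closed set where $\lambda\ge0$ and $Ax\le\hat b$. Finitely many such sets cover all $(u,b)$, so the minimizer is continuous. Its pieces have polynomial bit length, and it is computable exactly in polynomial time [24]. Apply Theorem 2.3 to each coordinate. ∎

**Proof of Corollary 3.2.** On $\mathcal B_E$, the denominators in $\gamma$ are positive by (2). This gives joint continuity, and Theorem 3.1 gives the operation count.

The affine hull of $\mathcal C(b)$ is $u_0(b)+V_E$, and (3) is the SRP in this space with anchor $u_0(b)$. Under our assumptions on $r$, the homeomorphism theorem of [1] states that SRP maps its ambient space homeomorphically onto the interior of the closed convex set.

Finally, suppose that $\mathcal C(b)$ contains a relative ball of radius $\varrho$, and let $\bar a_i$ be the orthogonal projection of $a_i$ onto $V_E$. The $i$th slack is nonnegative on this ball and varies by $2\varrho\|\bar a_i\|$. By (2), it is at least $2\varrho\|\bar a_i\|/m$ at $u_0(b)$. So the relative ball of radius $2\varrho/m$ around $u_0(b)$ is feasible. ∎

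**Proof of Theorem 3.3.** Let the network have length $T$. The proof of Theorem 2.6 gives an integer $D\le2^T$ such that integer inputs produce outputs in $D^{-1}\mathbb Z^n$.

Let $x^\star$ be a column of some $A_I^{-1}$, and set $b=\lceil Ax^\star\rceil$. The rows in $I$ and their opposites are tight at $x^\star$, so $\mathcal C(b)=\{x^\star\}$. Hence $Dx^\star$ is integral. This holds for all columns and all $I$, so $D\ge\kappa(A)$.

For the example, take the linear forms
$$x_i,\quad x_i-x_n\quad(1\le i<n),\qquad x_n+\sum_{i<n}2^{i-1}x_i,$$
together with their opposites. For $J\subseteq\{1,\dots,n-1\}$, impose $x_i-x_n=0$ for $i\in J$, impose $x_i=0$ for the other $i<n$, and set the last form equal to $1$. This system is nonsingular, and its solution has
$$x_n=\Big(1+\sum_{i\in J}2^{i-1}\Big)^{-1}.$$
Every positive integer up to $2^{n-1}$ therefore divides $\kappa(A)$. With $k=2^{n-2}-1$, expanding the integrand shows that $\kappa(A)\int_0^1t^k(1-t)^k\,dt$ is a positive integer. The integral is at most $4^{-k}$, so $\log_2\kappa(A)\ge2k=2^{n-1}-2$. ∎

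### B.3 Proofs of Sections 4 and 5

**Proof of Theorem 4.1.** Both $R$ and $P$ are continuous and return $h(z)$ at $(h(z),b(z))$. Approximating $h$ by $g\in\mathcal G$ proves the claim for these layers, by uniform continuity on compact sets.

For SRP we adapt the argument of [1]. The polytopes $\mathcal C(b(z))$ are uniformly bounded, so
$$h_\theta(z)=(1-\theta)h(z)+\theta u_0(b(z))$$
converges uniformly to $h$ as $\theta\downarrow0$. By Corollary 3.2, there is a unique $\phi(z)\in V_E$ with $p(\phi(z);b(z))=h_\theta(z)$.

If $\gamma(\phi(z);b(z))\le1$, then $u_0(b(z))+\phi(z)\in\mathcal C(b(z))$. Otherwise
$$r(\|\phi(z)\|^2)=\gamma\big(h_\theta(z)-u_0(b(z));b(z)\big)\le1-\theta .$$
In both cases $\phi(z)$ is bounded independently of $z$. The graph of $\phi$ is closed, so $\phi$ is continuous. Approximate $\phi$ by $g\in\mathcal G$ and use the uniform continuity of $p$ on compact sets. ∎

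**Proof of Corollary 5.1.** The maximum has linear pieces with coefficients in $\{0,1\}$. Theorem 2.3 gives a bias-free ReLU network with integer weights and polynomial length. Implementing the weights by repeated doubling, and zero by $w_1-w_1$, gives a $(\max,+,-)$ circuit.

The remaining step follows [7]. Write the value of each gate as a difference $g-g'$, where $g$ and $g'$ are computed from $0$ and the inputs using only $\max$ and $+$. Sums and differences preserve this form, and
$$\max\{g-g',h-h'\}=\max\{g+h',h+g'\}-(g'+h').$$
The output is thus the difference of the support functions of two polytopes $K_d'$ and $K_d$, each computed by a $(\max,+)$ circuit of polynomial size. This means that $\operatorname{conv}(X_d)+K_d=K_d'$.

In either circuit, replace each gate by the linear inequalities saying that its value is at least the sum, or at least each, of its arguments. By monotonicity, minimizing the output gives the support function. The vector $w$ enters only the right-hand side of this linear program, so its dual is an extended formulation of polynomial size.

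Finally, weighted matching, including assignment, is solvable in polynomial time [25]. ∎
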